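# Erratic Extremists drive a Political Pendulum

Claude

*Autonomous unpublished manuscript*

### (regular majority swings in large societies with integer opinions)

**Abstract.** In the model of Rabinovich and Bruckstein, an agent changes its opinion only when nobody is more extreme. It then moves one unit outward with probability $\varepsilon\in(0,\frac12)$, and one unit inward otherwise. When opinions never tie, the consensus of $N$ agents performs a slow random walk. We consider integer opinions, with all tied extremists moving simultaneously and independently, and prove that the society then behaves like a pendulum.

From any initial constellation of span at most $N$, with probability tending to one as $N\to\infty$, the society splits into two adjacent camps and the majority passes back and forth between them. In all but a vanishing fraction of the swings, the share of each camp alternates between $\frac{1}{1+\varepsilon}+o(1)$ and $\frac{\varepsilon}{1+\varepsilon}+o(1)$, and the period is asymptotic to an explicit function of order $N^{\beta}$, where $\beta=\log 2/\log(1/\varepsilon)$. The time a majority stays in power is random, and asymptotically has a trapezoidal law. The dividing line between the camps stays fixed for a time $\exp(\Theta(N^\beta))$. On finer opinion scales, if every fractional part that occurs is held by at least a fixed fraction of the agents, one bloc swings in this way while all other agents stand still.

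## 1 Introduction

Students of public opinion have long described its motion in terms of cycles and swings (Stimson 1991). The classical mathematical models, due to DeGroot (1974), Friedkin and Johnsen (1990) and Hegselmann and Krause (2002), explain instead how opinions settle down.

Rabinovich and Bruckstein (2018) proposed a model in which they never do. Only the leftmost and rightmost agents move, by unit steps biased toward the others. They proved that all the other agents gather in a unit interval, which then wanders at random, and they suggested that this model or its variations might explain ideological swings. However, the centroid of their society is an unbiased random walk with steps $0$ and $\pm 2/N$. It needs on the order of $N^2$ rounds to move by one unit, and it has no rhythm.

Their analysis assumes that the opinions have distinct fractional parts. To accommodate ties, they alter the rule so that only one of several tied extremists moves. On a discrete opinion scale, ties are the normal state of a large society. We keep the unaltered rule, under which all tied extremists move, and show that it produces large and regular swings.

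The mechanism is as follows. When a camp of $m$ agents finds itself at an extreme, most of its members cross to the other camp, and about $\varepsilon m$ of them become more radical. Until the last of these radicals returns, nobody else on their side is an extremist, so the camp can fill up again. The radicals need on the order of $m^\beta$ rounds to return, with small relative fluctuations. Each side therefore carries an accurate clock, and we prove that the two clocks fall into alternation.

Several other mechanisms for collective oscillation are known. They include a dissipative interaction field (Collet, Dai Pra and Formentin 2015), two populations with opposed interactions (Collet, Formentin and Tovazzi 2016), and delay (Aleandri and Minelli 2020). Chazelle et al. (2024) obtain cycles on structured networks. Weigel et al. (2026) construct electorates whose synchronous voting dynamics has cycles of growing length. Mathias et al. (2016) observe persistent fluctuations in a bounded confidence model with extremists. Closest in spirit is the voter model of Palermo et al. (2023), where a prescribed latency after each change of opinion causes regular swings. In our setting the agents are identical and memoryless, and the rule contains no long time scale. The delay is generated by the population itself.

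Some of our tools have known relatives. Splitting recursions like that of Section 3 occur in tree algorithms for random access (Capetanakis 1979), and our function $F$ is a harmonic sum of the kind treated by Flajolet et al. (1995). The phase of the pendulum behaves like a Brownian motion that jumps inward from the boundary, a type of process studied by Grigorescu and Kang (2002).

Section 2 describes the model and states the results. Section 3 studies a group of tied extremists acting alone. Section 4 proves the theorems, first following the two sides separately and then analyzing their interaction. Section 5 discusses what remains open.

## 2 Model Description

There are $N$ agents on the real line. Let $L(t)$ and $R(t)$ be the smallest and largest opinions at time $t=0,1,2,\dots$ Fix $\varepsilon\in(0,\frac12)$.

> **Agent decision rule.** In each round, simultaneously and independently:
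> 1. An agent strictly between $L(t)$ and $R(t)$ does not move.
> 2. An agent at $R(t)$ moves by $+1$ with probability $\varepsilon$, and by $-1$ otherwise.
> 3. An agent at $L(t)$ moves by $-1$ with probability $\varepsilon$, and by $+1$ otherwise.

If $L(t)=R(t)$, the last two instructions conflict, and we let each agent move by $\pm1$ with equal probabilities.

Fractional parts never change. A *bloc* is the set of all agents sharing a fractional part, and a *site* is a point having the fractional part of some bloc. We fix $\alpha\in(0,1]$ and assume that

$$\text{every bloc has at least }\alpha N\text{ members, and } S:=R(0)-L(0)\le N. \tag{A}$$

For integer opinions there is one bloc, and we may take $\alpha=1$. Another example is a society whose real opinions are sampled independently from a fixed bounded distribution, but are compared only after rounding down to multiples of $1/M$, for a fixed integer $M$. The rounded opinions follow the rule above and satisfy (A), for a suitable $\alpha$, with probability tending to one.

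Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\varepsilon$ and $\alpha$. Limits are taken as $N\to\infty$, uniformly over initial constellations satisfying (A). Define

$$\beta=\frac{\log 2}{\log(1/\varepsilon)}\in(0,1),\qquad u=\frac{\varepsilon}{1+\varepsilon},\qquad F(x)=\sum_{j\in\mathbb Z}2^j\bigl(1-e^{-x\varepsilon^j}\bigr).$$

The function $F$ is increasing and strictly concave, with $F(0)=0$, so it is subadditive. Shifting the summation index gives the first relation below, and the others follow from it by scaling:

$$F(\varepsilon x)=\tfrac12F(x),\qquad F(x)\asymp x^\beta,\qquad F'(x)\asymp x^{\beta-1},\qquad -F''(x)\asymp x^{\beta-2}. \tag{1}$$

Our first result says that the society quickly selects a dividing line and keeps it for a very long time.

**Theorem 1.** *Assume (A). There are constants $c_0,C_0>0$ such that, with probability $1-O(N^{-\beta/2})$, there are a time $\sigma\le C_0(S+1)N^\beta$ and a site $s$ with the following properties.*

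*(a) For $\sigma\le t\le\sigma+\exp(c_0N^\beta)$, all agents outside the bloc of $s$ stand still in $(s,s+1)$. Fewer than half of the agents are below $s$, and fewer than half are above $s+1$.*

*(b) At some time between $\sigma$ and $\sigma+\exp(C_0N^\beta)$, all agents are strictly on the same side of $[s,s+1]$.*

We use the $\sigma$ and $s$ constructed in Section 4.1. Call the bloc of $s$ the *swing bloc*, and let $k$ be its size, so that $k=N$ for integer opinions. Its members at or below $s$ form the *left camp*, and the rest form the *right camp*.

Let $t_1<t_2<\cdots$ be the times $t>\sigma$ at which $R(t)=s+1$ or $L(t)=s$. As long as both camps are nonempty, agents change camps only at these times. Let $A_i$ be the fraction of the swing bloc in the right camp during the *term* $(t_i,t_{i+1}]$. Put

$$P=F(uk),\qquad \xi_j=u\bigl(1-(1-\varepsilon)(-\varepsilon)^j\bigr),\qquad w=\frac12-\sum_{j\ge1}\left|\frac{F(\xi_jk)}{P}-1\right|.$$

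We shall see that $\frac{1-2\varepsilon}{2-2\varepsilon}\le w<\frac12$.

**Theorem 2.** *Assume (A). Let $I=\{i_0+1,\dots,i_0+n\}$, where $i_0\le\exp(c_0N^\beta)$ and $n\le N$ are deterministic and $n\to\infty$. Fix $\eta>0$.*

*(a) (Period and amplitude.) With probability tending to one, all but at most $\eta n$ indices $i\in I$ satisfy*
$$|t_{i+2}-t_i-P|\le\eta P,$$
*with one of $A_i,A_{i+1}$ within $\eta$ of $\frac{\varepsilon}{1+\varepsilon}$ and the other within $\eta$ of $\frac1{1+\varepsilon}$.*

*(b) (Span.) With probability tending to one, $R(t)-L(t)$ is within a factor $1\pm\eta$ of $\log_{1/\varepsilon}N$ in all but a fraction $\eta$ of the rounds $t_{i_0+1}\le t\le t_{i_0+n}$.*

*(c) (Length of a term.) If $n/N^\beta\to\infty$, then for every bounded continuous function $H$,*
$$\frac1n\sum_{i\in I}H\!\left(\frac{t_{i+1}-t_i}{P}\right)-\int_0^1H(y)\,\frac{\min\{y,1-y,w\}}{w(1-w)}\,dy\ \longrightarrow\ 0\quad\text{in probability.}$$

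For example, with integer opinions and $\varepsilon=0.1$, the share of a camp swings between about $9\%$ and $91\%$. A tenfold increase in the population doubles $P$.

The erratic jumps are essential. If $\varepsilon=0$, two adjacent camps merely trade places in every round and keep their initial sizes.

## 3 Some Basic Facts About Tied Random Walkers

Place $m$ agents at $0$. In each round, let those at the highest occupied position move as right extremists, until all the agents are at $-1$. We call this process a *clearing*, and denote its duration by $\tau(m)$, with $\tau(0)=0$. Let $f(m)$ and $V(m)$ be the mean and variance of $\tau(m)$.

### 3.1 The clearing as a union of trees

In the first round, $B\sim\mathrm{Bin}(m,\varepsilon)$ agents jump to $1$. They must be cleared from $1$, and then again from $0$. Hence, for $m\ge1$,

$$\tau(m)=1+\tau'(B)+\tau''(B), \tag{2}$$

where the two smaller clearings are independent given $B$.

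Label the rounds recursively by binary words. The first round gets the empty word, and the rounds of the two smaller clearings get the prefixes $0$ and $1$, respectively. The round labelled $\omega$ takes place at a height equal to the number of zeros in $\omega$.

An agent takes part in rounds $\omega0$ and $\omega1$ exactly when it took part in round $\omega$ and jumped outward there. The rounds in which agent $i$ takes part therefore form a Galton–Watson tree $T_i$, in which a node has two children with probability $\varepsilon$ and none otherwise. These trees are independent and subcritical, and

$$\tau(m)=|T_1\cup\dots\cup T_m|,\qquad \mathbb P(\omega\in T_i)=\varepsilon^{|\omega|}. \tag{3}$$

### 3.2 The expected duration of a clearing

By (3),
$$f(m)=1+\sum_{j\ge1}2^j\bigl(1-(1-\varepsilon^j)^m\bigr).$$
We use this formula for all real $m\ge1$. Since $\varepsilon^j\le-\log(1-\varepsilon^j)\le2\varepsilon^j$ for $j\ge1$, we have $0\le f'\le 2F'$ and $|f''|\le4|F''|$.

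For $0<p\le1$,
$$0\le e^{-mp}-(1-p)^m\le m\,e^{-(m-1)p}\,p^2/2\le p/2 .$$
Sum this over $p=\varepsilon^j$, $j\ge0$, with weights $2^j$. The terms of $F$ with $j<0$ add up to at most $1$, so

$$|f(m)-F(m)|\le C. \tag{4}$$

### 3.3 The fluctuations of the duration

**Lemma 1.** *There is $\theta_0>0$ such that $\mathbb E\,e^{\theta(\tau(m)-f(m))}\le \exp(C\theta^2m^\beta)$ for all $m$ and all $|\theta|\le\theta_0$.*

*Proof.* For $n\ge0$, put $q_j=\exp(-n\varepsilon^j)$ and
$$\varphi_j=\mathbb E\exp\Bigl(\theta_0\sum_{\omega\in T_1}q_{j+|\omega|}\Bigr)-1 .$$
We first show that $\varphi_0\le C(n+1)^{\beta-1}$.

The size $|T_1|$ is the passage time of a biased walk, and has an exponential moment. By choosing $\theta_0$ small, we can thus make all the $\varphi_j$ as small as we wish, uniformly in $n$. Conditioning on the root gives
$$1+\varphi_j=e^{\theta_0q_j}\bigl(1+2\varepsilon\varphi_{j+1}+\varepsilon\varphi_{j+1}^2\bigr).$$
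Let $\Lambda(x)=x+x^2/(1-2\varepsilon)$. The inequality $\Lambda(2\varepsilon x+\varepsilon x^2)\le2\varepsilon\Lambda(x)$ reduces to $1-2\varepsilon+\varepsilon(2+x)^2\le2$, which holds for small $x\ge0$. Hence $\Lambda(\varphi_j)\le Cq_j+2\varepsilon\Lambda(\varphi_{j+1})$. Iterating,
$$\varphi_0\le C\sum_{j\ge0}(2\varepsilon)^je^{-n\varepsilon^j}\le CF'(n+1)\le C(n+1)^{\beta-1}.$$

Now reveal the trees one at a time. The $i$-th increment of the Doob martingale of $\tau(m)$ is $G_i$ minus its conditional mean, where
$$0\le G_i=\sum_{\omega\in T_i\setminus(T_1\cup\dots\cup T_{i-1})}(1-\varepsilon^{|\omega|})^{m-i}\le\sum_{\omega\in T_i}e^{-(m-i)\varepsilon^{|\omega|}} .$$
For $y\ge0$ we have $e^{\theta y}-1-\theta y\le(\theta/\theta_0)^2(e^{\theta_0y}-1)$. The conditional logarithmic moment generating function of the increment is therefore at most $C\theta^2(m-i+1)^{\beta-1}$. Summing over $i$ proves the lemma. ∎

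By (4) and Chernoff's bound, for $m\le N$ and $0<\delta\le1$,

$$\mathbb P\bigl(|1+\tau(m)-F(m)|>\delta N^\beta\bigr)\le Ce^{-c\delta^2N^\beta}. \tag{5}$$

We also need to know that the duration is not too concentrated.

**Lemma 2.** *We have $\max_j\mathbb P(\tau(m)=j)\le Cm^{-\beta/2}$. For large $m$, $V(m)\asymp m^\beta$. Moreover, $V(m')/V(m)\to1$ when $m\to\infty$ and $m'/m\to1$.*

*Proof.* Choose $J$ with $\varepsilon/2<m\varepsilon^J\le1/2$, so that $2^J\asymp m^\beta$. Let $Q$ count the words of length $J$ that lie in exactly one tree. Then
$$\mathbb EQ=2^Jm\varepsilon^J(1-\varepsilon^J)^{m-1}\ge 2^J\varepsilon/4 .$$
Resampling one tree changes $Q$ by at most the total size of generation $J$ in the old and new trees. This size has second moment $O((2\varepsilon)^J)$. The inequality of Efron and Stein (1981) bounds the variance by half the sum of the expected squared changes, so $\operatorname{Var}Q\le Cm(2\varepsilon)^J\le C2^J$. Thus $Q\ge cm^\beta$, except with probability $O(m^{-\beta})$.

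Given the first $J$ generations of all the trees, $\tau(m)$ is the sum of $Q$ independent copies of $|T_1|$ and an independent remainder. A sum of $Q$ independent copies of a fixed nonconstant variable has atoms of size $O(Q^{-1/2})$ (Rogozin 1961). This proves the first claim. Chebyshev's inequality then gives $V(m)\ge cm^\beta$ for large $m$, and Lemma 1 gives $V(m)\le Cm^\beta$.

Finally, for two words put $a=\mathbb P(\omega,\omega'\notin T_1)$ and $b=\mathbb P(\omega\notin T_1)\,\mathbb P(\omega'\notin T_1)$. We have $a\ge b$, because $\mathbb P(\omega,\omega'\in T_1)\ge\varepsilon^{|\omega|+|\omega'|}$. By (3),
$$\frac{V(m)}m=\sum_{\omega,\omega'}\frac{a^m-b^m}{m}=\sum_{\omega,\omega'}\int_b^ax^{m-1}dx .$$
This sequence is nonincreasing, convex and of order $m^{\beta-1}$. Its consecutive differences are therefore $O(m^{\beta-2})$, which gives the last claim. ∎

### 3.4 The typical height of a clearing

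**Lemma 3.** *For each $\eta>0$, the expected number of rounds whose height is not within $\eta\log_{1/\varepsilon}m$ of $\frac12\log_{1/\varepsilon}m$ is $o(m^\beta)$ as $m\to\infty$.*

*Proof.* Take $J$ as above. The expected number of words of length $j$ in the union (3) is at most $\min\{2^j,\,2^J(2\varepsilon)^{j-J}\}$. The lengths with $|j-J|>\sqrt J$ thus contribute $o(2^J)$. For each remaining length, all words are equally likely to be present, and only a fraction $o(1)$ of them have a number of zeros outside the stated range. ∎

## 4 Analysis of the Swinging Process

### 4.1 Unilateral Action Results

Define the *fronts*
$$r(t)=\min_{t'\le t}R(t'),\qquad \ell(t)=\max_{t'\le t}L(t').$$
While $r-\ell\ge1$, a left extremist cannot land above $r$, and a right extremist cannot land below $\ell$.

In this phase, a *right strike* is a round in which $R(t)=r(t)$. If $m$ agents take part, then $B\sim\mathrm{Bin}(m,\varepsilon)$ of them jump outward. These *radicals* perform an undisturbed clearing of the site $r+1$. The next right strike is therefore due at time $t+D$, where $D=1+\tau(B)$. The right front can move only after a strike with $B=0$. Left strikes are defined symmetrically.

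We may draw the whole excursion of the radicals, and hence $(B,D)$, at the moment of the strike. The resulting schedule is followed until $r-\ell<1$. By (2),

$$\mathbb E D=\tfrac12\bigl(1+f(m)\bigr). \tag{6}$$

Call a strike *$\delta$-typical* if $|B-\varepsilon m|\le\delta N$ and $|D-F(B)|\le\delta N^\beta$. By Hoeffding's inequality and (5), given everything drawn earlier,

$$\mathbb P(\text{the strike is not }\delta\text{-typical})\le Ce^{-c\delta^2N^\beta}. \tag{7}$$

We first show that the fronts meet at distance exactly one. This may require a *restart*, meaning that we redefine the fronts using a later time as the origin. A restart does not change the dynamics.

**Lemma 4.** *With probability $1-O(N^{-\beta/2})$, after at most one restart, the first time $\sigma$ at which $r-\ell\le1$ satisfies $r(\sigma)-\ell(\sigma)=1$ and $\sigma\le C(S+1)N^\beta$.*

*Proof.* Let $\sigma_0$ be the first time at which $r-\ell\le1$. Before $\sigma_0$, left extremists land strictly below $r$. The right side therefore performs one undisturbed clearing for each site its front visits, and the same holds on the left. There are at most $(S+1)/\alpha$ such sites. By Lemma 1, each clearing has $\mathbb Ee^{\theta_0\tau}\le e^{CN^\beta}$ given the past. Hence $\sigma_0\le C(S+1)N^\beta$, except with probability $e^{-N^\beta}$.

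If $r-\ell=1$ at $\sigma_0$, we are done. Suppose instead that $r-\ell<1$ at $\sigma_0>0$, and that only one front, say the right one, has just moved. The site $\ell+1$ is now empty. It was strictly between the fronts at all earlier times, so nobody ever left it, and it was always empty. No member of its bloc can then have been above it. Consequently the whole bloc took part in the first strike at $\ell$, and every member jumped outward. The probability that this happens at some site is at most $C(S+1)\varepsilon^{\alpha N}$.

The remaining case is that $r-\ell<1$ and either $\sigma_0=0$ or both fronts have just moved. Then $R-L<1$, so each bloc occupies a single site. One round later, except with probability $Ce^{-cN}$, we have $2\le R-L<3$, and every occupied site holds at least $cN$ agents. Restart at this time.

At most $C$ clearings now begin before the fronts meet. Each involves at least $cN$ agents, because a finished clearing moves all its agents to one site. For both fronts to move together, some clearing must end at the same time as a clearing of the other side that began no later. By Lemma 2, this has probability $O(N^{-\beta/2})$. An overshoot by a single front is excluded as before. ∎

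From now on, $s=\ell(\sigma)$. At time $\sigma$, the only agents outside $[s,s+1]$ are radicals from strikes at $s$ or $s+1$, and these belong to the swing bloc. All other blocs are inside $(s,s+1)$, and they stand still as long as the fronts do. A strike at $s$ or $s+1$ is made by an entire camp.

### 4.2 Bilateral Action Results

A front moves only if its camp empties. The next lemma shows that the camp is refilled well before this can happen.

**Lemma 5.** *There are constants $\delta_0,\kappa>0$ and $n_0$ such that the following holds for large $N$. As long as all strikes, including those before $\sigma$, are $\delta_0$-typical:*

- *the fronts remain at $s$ and $s+1$;*
- *every strike after $\sigma$ has $\kappa N\le B<k/2$;*
- *after $\sigma$, neither side strikes more than $n_0$ times in a row.*

*Proof.* We argue up to the first time a front moves. Consider a left strike at $s$, at time $t$, with $b$ participants and outcome $(B,D)$, where $t+D\ge\sigma$. Let $a_1$ be the size of the right camp just after it.

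If there is no strike at $s+1$ at time $t$, then $a_1=k-B$, so $a_1-B\ge(1-2\varepsilon)k-2\delta_0N$. If there is one, then
$$a_1-B\ge\varepsilon(k-b)+(1-2\varepsilon)b-3\delta_0N .$$
In both cases, for small $\delta_0$,

$$a_1\ge B+\gamma k,\qquad\gamma=\tfrac12\min\{\varepsilon,1-2\varepsilon\}. \tag{8}$$

Consider the successive right strikes at $s+1$ during $(t,t+D]$. The first has $a_1$ participants. Let $a_{j+1}$ be the number of radicals in the $j$-th. The right camp receives nobody before the left side strikes again, so $a_{j+1}\ge\varepsilon^ja_1-2\delta_0N$.

If there were $n_0+1$ such strikes, then (1) and subadditivity would give
$$D\ge\sum_{j=1}^{n_0}\bigl(F(a_{j+1})-\delta_0N^\beta\bigr)\ge(1-2^{-n_0})F(a_1)-n_0\bigl(F(2\delta_0N)+\delta_0N^\beta\bigr).$$
On the other hand, (8) and concavity give
$$D\le F(B)+\delta_0N^\beta\le F(a_1)-\gamma kF'(k)+\delta_0N^\beta .$$
Since $kF'(k)\ge cN^\beta$ and $F(a_1)\le CN^\beta$, these bounds are incompatible if we choose $n_0$ large and then $\delta_0$ small.

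There are thus at most $n_0$ such strikes. After decreasing $\delta_0$ if necessary, each has at least $\varepsilon^{n_0}\gamma\alpha N-2\delta_0N\ge\kappa N$ radicals, so none empties the right camp. Also, every strike at $s$ or $s+1$ has $B\le\varepsilon k+\delta_0N<k/2$. The same argument applies with the sides exchanged.

Every strike after $\sigma$ falls in such an interval $(t,t+D]$ of the other side. A strike at $\sigma$ either does so too, or is simultaneous with a strike of the other side. In the latter case, (8) and its mirror image show that both camps survive. Hence no front moves. ∎

*Proof of Theorem 1.* By Lemma 4 and (A), there are $O(N^{1+\beta})$ strikes up to time $\sigma$. By (7), for small $c_0$, these strikes and those at the next $3\exp(c_0N^\beta)$ strike times are all $\delta_0$-typical, except with probability $Ce^{-cN^\beta}$. Lemma 5 gives (a).

For (b), say that the society *exits* when $R<s$ or $L>s+1$. Call a time *low* if $R\le s+2$. On the event just described, a low time occurs within $CN^\beta$ rounds of $\sigma$.

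Before the exit, left extremists land at or below $s+2$. After a low time, any agents that jumped above $s+2$ therefore perform an undisturbed clearing. The next low time, or the exit, comes within expected time $1+f(N)$.

Let $n_1=\lceil3+12f(N)/\alpha\rceil$. Starting from a low time before the exit, consider a modified process in which, for $n_1$ rounds, the lowest-numbered agent at $L(t)$ is forced to jump left. After three rounds $L\le s-2$ and $R\le s+5$, and from then on left extremists land below $s$. The right side clears the at most $6/\alpha$ sites of $[s,s+5]$ in expected time at most $6f(N)/\alpha$. By Markov's inequality, the modified process exits within $n_1$ rounds with probability at least $\frac12$.

The true process therefore does so with probability at least $\frac12\varepsilon^{n_1}$. The expected number of low times before the exit is at most $2n_1\varepsilon^{-n_1}$, so the expected time to exit is at most $e^{CN^\beta}$. Markov's inequality gives (b). ∎

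### 4.3 The period and amplitude of the swings

We now prove Theorem 2. Put $t_0=\sigma$, and condition on everything drawn up to and including time $t_{i_0}$. We may assume that all strikes so far were $\delta_0$-typical. Set
$$\delta=N^{-\beta/2}\log N .$$
Each later strike satisfies

$$|B-\varepsilon m|\le\sqrt N\log N,\qquad|D-F(B)|\le\delta N^\beta, \tag{9}$$

except with probability $Ce^{-c\log^2N}$.

We replace the law of each later strike by its law conditioned on (9). This changes the law of the window $I$ by $o(1)$ in total variation. By Lemma 1, it changes the first two moments and the point probabilities of each pair $(B,D)$ by $O(N^{-10})$. In the modified process, the conclusions of Lemma 5 hold forever.

Call $t_i$ *double* if both sides strike at $t_i$, and *single* otherwise. For $t_{i+1}$ to be double, a duration drawn at $t_i$ must take one particular value. Lemmas 2 and 5 give, for $i>i_0$,

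$$\mathbb P(t_{i+1}\text{ is double}\mid\text{draws before }t_i)\le CN^{-\beta/2}. \tag{10}$$

Let $g(x)=F(kx)/P$. By (1),
$$g(u)=1,\qquad g(\varepsilon x)=\tfrac12g(x),\qquad g'(x)\asymp x^{\beta-1},\qquad -g''(x)\asymp x^{\beta-2}.$$
For a single $t_i$ with outcome $(B_i,D_i)$, let $t_i'>t_i$ be the time at which the other side is next due, and put
$$x_i=\frac{B_i}{k},\qquad y_i=\frac{t_i+D_i-t_i'}{P}.$$
Then $\kappa\le x_i\le\varepsilon+O(\delta)$, and

$$y_i\le D_i/P=g(x_i)+O(\delta). \tag{11}$$

If $y_i>0$, the other side strikes next. If $y_i=0$, then $t_{i+1}$ is double. If $y_i<0$, the same side strikes again, and we call that strike a *repeat*. For $y_i\ne0$, the definitions give

$$y_{i+1}=\frac{D_{i+1}}{P}-|y_i|,\qquad x_{i+1}=\begin{cases}\varepsilon(1-x_i)+O(\delta),&y_i>0,\\ \varepsilon x_i+O(\delta),&y_i<0.\end{cases} \tag{12}$$

Under alternation, $x_i$ is attracted to the fixed point $u=\varepsilon(1-u)$. The main point is that alternation prevails whatever the starting state.

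**Lemma 6.** *Any $n$ consecutive single strike times contain at most $C(1+\delta n)$ repeats.*

*Proof.* Divide the strikes into *runs*, that is, maximal sequences made by the same side. Each run has length at most $n_0$, so we may ignore a bounded number of runs at the end.

Let $X_j,Y_j$ be the values of $x,y$ at the last strike of run $j$. Then $0<Y_j\le g(X_j)+O(\delta)$. If run $j+1$ has length $\lambda$, then summing (12) and using $g(\varepsilon x)=g(x)/2$ gives

$$X_{j+1}=\varepsilon^\lambda(1-X_j)+O(\delta),\qquad Y_{j+1}=g(1-X_j)-g(X_{j+1})-Y_j+O(\delta). \tag{13}$$

A run containing a repeat has $X_j\le\varepsilon^2+O(\delta)$, and $\varepsilon^2<u$. Number the runs so that run $0$ contains a repeat. It suffices to find $c_1>0$ such that at most $C$ of the runs $0\le j\le c_1/\delta$ contain repeats, since we can then begin again at the next repeat.

*Step 1: the other side does not repeat in this range.* We show by induction on even $j$ that $X_j\le u+O(\delta)$, that run $j+1$ has length one, and that $Y_{j+1}\ge c-Cj\delta$.

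Given the bound on $X_j$, the first strike of run $j+1$ has values
$$x'=\varepsilon(1-X_j)+O(\delta)\ge u-O(\delta),\qquad y'=g(x')-Y_j+O(\delta).$$
There are two cases.

- If run $j$ contains a repeat, then $y'\ge g(u)-g(\varepsilon^2)-O(\delta)\ge c$.
- Otherwise $j\ge2$ and $Y_j=g(X_j)-Y_{j-1}+O(\delta)$. Hence $y'\ge Y_{j-1}-O(\delta)$.

In both cases $y'\ge c-Cj\delta$, which is positive if $c_1$ is small. So run $j+1$ ends with this strike. By (13),
$$X_{j+2}-u\le\varepsilon^2(X_j-u)+O(\delta).$$
Since $\varepsilon^2<1$, the bound $X_j\le u+O(\delta)$ propagates with a uniform constant.

*Step 2: each run with a repeat raises a bounded potential.* Put $W_j=Y_j+g(X_j)$ and $\Gamma(x)=g(x)+g(1-x)$. By (13), $W_j+W_{j+1}=\Gamma(X_j)+O(\delta)$. Therefore
$$W_{j+2}-W_j=\Gamma(X_{j+1})-\Gamma(X_j)+O(\delta).$$
Since $-g''\ge c$ on $(0,1]$, the function $\Gamma$ increases on $[0,\frac12]$, and $\Gamma(u)-\Gamma(\varepsilon^2)\ge c$.

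For even $j$, Step 1 gives $X_j\le u+O(\delta)$ and $u-O(\delta)\le X_{j+1}<\frac12$. Thus $W_{j+2}-W_j\ge-C\delta$, and $W_{j+2}-W_j\ge c$ if run $j$ contains a repeat. As $0\le W_j\le C$, the latter happens at most $C$ times for $j\le c_1/\delta$. ∎

*Proof of Theorem 2(a).* By (10) and Lemma 6, the expected number of doubles and repeats in $I$ is $O(1+\delta n)=o(n)$. Fix an integer $p$. With probability tending to one, all but $o(n)$ indices $i\in I$ are such that $t_{i-p},\dots,t_{i+2}$ are single and alternate between the sides.

For these indices, (12) shows that $x_i$ and $x_{i+1}$ are within $\varepsilon^p+O(\delta)$ of $u$. Moreover,
$$t_{i+2}-t_i=D_i=P\bigl(g(x_i)+O(\delta)\bigr).$$
Finally, $A_i=x_i$ after a right strike, and $A_i=1-x_i$ after a left strike. Taking $p$ large in terms of $\eta$ completes the proof. ∎

### 4.4 The total span of the swinging society

*Proof of Theorem 2(b).* Between right strikes, $R(t)-(s+2)$ is the height of a clearing of between $\kappa N$ and $N$ agents. The same holds for $(s-1)-L(t)$ between left strikes.

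Every $D$ is at least $cN^\beta$, so the window lasts at least $cnN^\beta$ rounds. Excursions launched before the window affect $O(N^\beta)$ of these rounds, and the strikes themselves occupy $n$ rounds. By Lemma 3, the excursions launched in the window contain, in expectation, $o(nN^\beta)$ rounds whose height is not within $\frac\eta3\log_{1/\varepsilon}N$ of $\frac12\log_{1/\varepsilon}N$. In every remaining round, $R-L$ equals $3$ plus two heights in this range. Markov's inequality finishes the proof. ∎

### 4.5 On the length of a term

Two consecutive terms add up to about $P$. We now determine how the period is divided between them.

Let $h=\lceil\log^2N\rceil$. Call an index $i>i_0+h$ *settled* if $t_j$ is single and $y_j>0$ for all $i-h\le j\le i$. A *spell* is a maximal sequence of consecutive settled indices, and the indices between spells form *gaps*. The first index after a spell, denoted $i^*$, is single and has $y_{i^*}\le0$. If $i$ and $i+1$ are settled, then

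$$y_i=(t_{i+2}-t_{i+1})/P. \tag{14}$$

Since $\delta h\to0$, Lemma 6 shows that any $Ch$ consecutive single times contain a settled index. By (10), the length of a gap, including the initial one, therefore has conditional second moment $O(h^2)$.

*Proof of Theorem 2(c).*

*Step 1: during a spell, the phase is almost a martingale.* Put $d_i=x_i-u$, and let $i$ be settled. By (9) and the contraction in (12), both $d_i$ and $d_{i+1}$ are $O(N^{-1/2}\log N)$.

The next strike has $k(1-x_i)$ participants. Write $\mathbb E_i$ for expectation given the draws through $t_i$. Up to errors $O(N^{-10})$, (6) and Taylor's formula give
$$\mathbb E_id_{i+1}=-\varepsilon d_i,\qquad\mathbb E_iD_{i+1}/P=\mu-\nu d_i+O(d_i^2),$$
where
$$\mu=\frac{1+f(k(1-u))}{2P}=1+O(N^{-\beta}),\qquad\nu=\frac{kf'(k(1-u))}{2P}=O(1).$$
Define the phase
$$Z_i=(-1)^i\Bigl(y_i-\frac\mu2+\frac{\nu d_i}{1-\varepsilon}\Bigr).$$
By (12), its increment is
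$$\Delta_i=Z_{i+1}-Z_i=(-1)^{i+1}\Bigl(\frac{D_{i+1}}P-\mu+\frac{\nu(d_i+d_{i+1})}{1-\varepsilon}\Bigr).$$
Put $v=V(\lfloor uk\rfloor)/P^2\asymp N^{-\beta}$. Then

$$|\Delta_i|\le C\delta,\qquad\mathbb E_i\Delta_i=O(N^{-1}\log^2N)=o(v),\qquad\mathbb E_i\Delta_i^2=(1+o(1))v. \tag{15}$$

For the last relation, condition on $B_{i+1}$. The conditional variance is $(1+o(1))v$ by Lemma 2. The conditional mean is an $O(1/N)$-Lipschitz function of $B_{i+1}$ on the range (9), and contributes only $O(1/N)$ to the variance.

By (11) and (12), $|Z_i|\le\frac12+O(\delta)$ throughout the spell. Also $y_{i^*}=O(\delta)$, so $|Z_{i^*}|=\frac12+O(\delta)$. For any fixed $\psi\in C^2(\mathbb R)$, (15) gives

$$\mathbb E_i\psi(Z_{i+1})-\psi(Z_i)=\tfrac v2\bigl(\psi''(Z_i)+o(1)\bigr). \tag{16}$$

Taking $\psi(z)=z^2$ and using optional stopping, we see that the remaining length of a spell always has conditional mean $O(1/v)$. The length of a spell therefore has second moment $O(1/v^2)$.

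*Step 2: a spell ends with a repeat, with conditional probability $1-o(1)$.* For settled $i$, the event $y_{i+1}=0$ has conditional probability $O(N^{-\beta/2})$, and it requires $|Z_i|\ge\frac12-C_1\delta$. Choose $C_1$ large enough that also $|\Delta_i|\le C_1\delta$.

The function $\chi(z)=(|z|-\frac12+2C_1\delta)_+^2$ is convex, and is exactly quadratic within distance $C_1\delta$ of any such $Z_i$. Hence
$$\chi(Z_{i+1})\ge\chi(Z_i)+\chi'(Z_i)\Delta_i+\Delta_i^2\,\mathbf 1\{|Z_i|\ge\tfrac12-C_1\delta\}.$$
On the range of the phase, $\chi=O(\delta^2)$ and $\chi'=O(\delta)$. By (15) and optional stopping, the expected number of indices in the spell with $|Z_i|\ge\frac12-C_1\delta$ is at most
$$C\,\frac{\delta^2}{v}+C\,\frac{\delta\log^2N}{Nv^2}=O\bigl(\log^2N+N^{3\beta/2-1}\log^3N\bigr)=o(N^{\beta/2}).$$
So $y_{i^*}=0$ has probability $o(1)$.

*Step 3: the repeat resets the phase.* Suppose that $y_{i^*}<0$. By (12),
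$$x_{i^*+1}=\varepsilon u+O(\delta),\qquad y_{i^*+1}=\tfrac12+O(\delta).$$
The numbers $\xi_j$ of Section 2 satisfy $\xi_0=\varepsilon u$ and $\xi_{j+1}=\varepsilon(1-\xi_j)$. As long as the strikes alternate, we thus have $x_{i^*+1+j}=\xi_j+O(\delta)$ and, for $j\ge1$,
$$y_{i^*+1+j}-\tfrac12=\bigl(g(\xi_j)-1\bigr)-\bigl(y_{i^*+j}-\tfrac12\bigr)+O(\delta).$$
The signs of $g(\xi_j)-1$ alternate, so
$$\bigl|y_{i^*+1+j}-\tfrac12\bigr|=\sum_{l=1}^j|g(\xi_l)-1|+O(j\delta).$$

Compare the concave function $g$ with the line through $(\varepsilon u,\frac12)$ and $(u,1)$. This gives
$$|g(\xi_l)-1|\le\frac{|\xi_l-u|}{2(1-\varepsilon)u}=\frac{\varepsilon^l}2 .$$
The sum is therefore at most $\frac{\varepsilon}{2(1-\varepsilon)}<\frac12$, which also proves the bounds on $w$ stated in Section 2. It follows that $y$ stays positive for $j\le h$. A new spell begins at $i^*+1+h$, with

$$|Z|=\tfrac12-w+o(1). \tag{17}$$

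*Step 4: averaging over one spell.* Let $\bar H(z)=\frac12\bigl(H(\frac12+z)+H(\frac12-z)\bigr)$. In a spell, $y_i=\frac12+(-1)^iZ_i+O(\delta)$. Pairing consecutive indices gives
$$\sum H(y_i)=\sum\bigl(\bar H(Z_i)+o(1)\bigr)+O(\sup|H|),$$
where the sums run over the spell. Apply (16) with an even function $\psi$ such that $\psi''=\bar H$. For a spell starting as in (17), optional stopping gives

$$v\,\mathbb E\sum H(y_i)=2\bigl(\psi(\tfrac12)-\psi(\tfrac12-w)\bigr)+o(1)=\int_0^1H(y)\min\{y,1-y,w\}\,dy+o(1). \tag{18}$$

In particular, taking $H=1$ shows that its expected length is $(w(1-w)+o(1))/v$.

*Step 5: averaging over the window.* Call a spell together with the following gap a *cycle*. Let $\pi(H)$ be the integral in Theorem 2(c). For the $j$-th cycle, let $K_j$ be $v$ times its length, and let
$$U_j=v\sum_{i\text{ in the cycle}}\Bigl(H\bigl((t_{i+1}-t_i)/P\bigr)-\pi(H)\Bigr).$$
For fixed $H$, both variables have bounded conditional second moments. Condition on the history at the start of cycle $j-1$. By Steps 2 and 3, cycle $j$ starts as in (17) with probability $1-o(1)$. By (14), (18) and the bound on gaps, the conditional means of $U_j$ and $K_j$ are $o(1)$ and $w(1-w)+o(1)$, respectively.

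After these means are subtracted, the terms with even $j$ form a martingale difference sequence, and so do the terms with odd $j$. Let $J=\lceil2nv/(w(1-w))\rceil$, which tends to infinity. By Doob's inequality and the second moment bounds, the following hold in probability:
$$\max_{J'\le J}\Bigl|\sum_{j\le J'}U_j\Bigr|=o(J),\qquad\sum_{j\le J}K_j=(2+o(1))\,nv,\qquad\max_{j\le J}K_j=o(J).$$
The second relation shows that the first $J$ cycles extend beyond the window. The third shows that the cycle cut by the end of the window has length $o(n)$, and the initial gap has length $o(n)$ as well. The first relation then proves the claim. ∎

## 5 Concluding remarks

The same decision rule supports two very different kinds of collective motion. Without ties, the consensus wanders by one unit in about $N^2$ rounds, and the extremists typically stay within a bounded distance of it. With integer opinions, the dividing line is fixed for a stretched-exponential time, and the span grows like $\log N$. Meanwhile the majority crosses that line regularly, with a period sublinear in $N$ and an amplitude that does not shrink as the society grows.

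Our analysis depends on tied extremists moving in the same round, and it says nothing about asynchronous updating. It determines the order of the logarithm of the locking time, but not the constant. Assumption (A) leaves open the transition between the two regimes as the blocs become small. Finally, in the planar model proposed by Rabinovich and Bruckstein, many vertices of the convex hull can move together even without ties. It would be interesting to know whether they also act as a collective clock.
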